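# A Short Proof of the General Existence Theorem of Zero Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a bounded, upper semi-continuous correspondence $\phi$ with non-empty, compact, convex values in $\mathbb{R}^n$, defined on a non-empty, compact, convex set $X\subset\mathbb{R}^n$. Let $A$ be a non-singular matrix and $\pi$ an upper semi-continuous correspondence on the unit ball with closed, convex values. Herings, Koshevoy, Talman and Yang proved that $\phi$ has a zero point under the following condition: for each $x\in X$ and each normal vector $v$ at $x$ of length at most one, the set $A\phi(x)\cap\pi(v)$ is non-empty, and it contains the origin if it meets the ray spanned by $v$. We prove this theorem in full generality by one application of Kakutani's theorem to an explicit mapping. The fixed point equation itself exhibits a point on the ray. The two main steps of the original proof, the stationary point theorem and the computation of the normal cones of an enlarged set, are not needed.

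**Keywords:** zero point, fixed point, stationary point, normal cone, projection, normal map.

## 1 Introduction

Many equilibrium problems ask for a point whose image under a given correspondence contains the origin. On a compact, convex domain, the existence of such a zero point is usually obtained by combining a boundary condition with the fixed point theorem of Kakutani (1941) or one of its equivalents.

Two boundary conditions are classical. The first excludes nonzero outward normal vectors from the images. It rests on the existence of stationary points; see Hartman and Stampacchia (1966) and Eaves (1971). The second comes from the coincidence theorem of Fan (1972), and requires each image to meet the half-space polar to each normal vector. Herings, Koshevoy, Talman and Yang (2002, 2004) unified the two by means of a non-singular matrix $A$ and an auxiliary correspondence $\pi$ of the normal vector. From their theorem they derived a range of fixed point and intersection theorems.

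Their proof is the only one we know of. It enlarges the domain $X$ to the set $Q$ of points within distance one of $X$, and uses the projection $p$ on $X$ to define a correspondence $\psi$ on $Q$ from $A\phi$ and $\pi$. The stationary point theorem is applied to $\psi$. To interpret the resulting point, the normal cones of $Q$ have to be determined, and this takes up much of the argument.

In this paper we keep their enlarged set and their correspondence $\psi$, up to a change of scale, but solve a different equation. If the radius of the enlargement bounds the values of $A\phi$, then $q\mapsto p(q)+\psi(q)$ maps $Q$ into itself, and the projection of any fixed point is a zero point. Nothing has to be known about the boundary of $Q$.

The device comes from the theory of variational inequalities. Encoding a point $x$ and a normal vector at $x$ by their sum is the parametrization of Minty (1962). For a function $f$, the equation $q=p(q)+f(p(q))$ is, up to sign, the normal map equation of Robinson (1992), and reformulations by projection go back at least to Eaves (1971); see also Facchinei and Pang (2003). Our contribution is the observation that $f$ may be replaced by a correspondence that depends on the normal vector too, and that this proves the whole theorem. For a recent account of the equivalence between stationary point theorems and fixed point theorems we refer to Gourdel, Le Van, Pham and Tran Viet (2026).

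Section 2 gives the assumptions and the two standard tools. Section 3 contains the proof and compares it with the original one. Section 4 describes what the same argument says about stationary points and fixed points.

## 2 The Setting and the Tools

Throughout, $X\subset\mathbb{R}^n$ is non-empty, compact and convex. We write $B^n$ for the closed Euclidean unit ball and $0^n$ for the origin. The normal cone of $X$ at $x\in X$ is

$$N(X,x)=\{y\in\mathbb{R}^n \mid (x-x')^\top y\ge 0 \text{ for all } x'\in X\}.$$

We call a correspondence *upper semi-continuous* if its graph is closed. This covers every closed-valued correspondence $F$ that is upper semi-continuous in the neighbourhood sense. Indeed, if $x^k\to x$, $y^k\to y$ and $y^k\in F(x^k)$, then the distance from $y^k$ to $F(x)$ tends to zero, so $y\in F(x)$. The results below therefore hold under either convention.

The correspondence $\phi$ from $X$ to $\mathbb{R}^n$ is assumed to be upper semi-continuous with non-empty, compact, convex values. It is also assumed to be bounded, meaning that one ball contains all its values.

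**Definition 2.1** A point $x\in X$ is a *zero point* of $\phi$ if $0^n\in\phi(x)$. It is a *stationary point* of $\phi$ if $\phi(x)$ meets $N(X,x)$.

The only existence result we use is that of Kakutani (1941).

**Theorem 2.2** *Let $Q\subset\mathbb{R}^n$ be non-empty, compact and convex, and let $\Gamma$ be a correspondence from $Q$ to $Q$ with a closed graph and non-empty, convex values. Then $q^*\in\Gamma(q^*)$ for some $q^*\in Q$.*

We also use the textbook properties of the projection, as does the original proof. We recall the argument for completeness.

**Lemma 2.3** *Every $q\in\mathbb{R}^n$ has a unique nearest point $p(q)$ in $X$. The function $p$ is continuous, and $q-p(q)\in N(X,p(q))$.*

Proof: A nearest point $x$ exists by compactness. For $x'\in X$, the function $t\mapsto\|q-x-t(x'-x)\|^2$ on $[0,1]$ is minimal at $t=0$. Differentiating gives $(x-x')^\top(q-x)\ge0$, so $q-x\in N(X,x)$. If $x'$ is a nearest point to $q'$, adding the corresponding inequality gives $\|x-x'\|^2\le(x-x')^\top(q-q')$. Hence $\|x-x'\|\le\|q-q'\|$, which yields uniqueness and continuity. □

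## 3 The Existence Proof

The following result is Theorem 3.1 of Herings, Koshevoy, Talman and Yang (2002).

**Theorem 3.1** *Let $X$ and $\phi$ be as in Section 2. Let $A$ be a non-singular $n\times n$ matrix and $\pi$ an upper semi-continuous correspondence from $B^n$ to $\mathbb{R}^n$ with closed, convex values. Assume that, whenever $x\in X$ and $v\in N(X,x)\cap B^n$,*

1. *if $A\phi(x)\cap\pi(v)\cap\{\mu v\mid\mu\ge0\}$ is non-empty, then it contains $0^n$;*

2. *$A\phi(x)\cap\pi(v)$ is non-empty.*

*Then $\phi$ has a zero point.*

Proof: Choose $r>0$ with $A\phi(x)\subset rB^n$ for all $x\in X$. The set $Q=X+rB^n$ is non-empty, compact and convex, being a sum of two such sets. Each $q\in Q$ is within distance $r$ of $X$, so $v(q)=(q-p(q))/r$ lies in $N(X,p(q))\cap B^n$ by Lemma 2.3. Put

$$\Gamma(q)=p(q)+\big(A\phi(p(q))\cap\pi(v(q))\big).$$

This set is convex, it lies in $Q$ by the choice of $r$, and it is non-empty by Condition 2. The graph of $\Gamma$ consists of the pairs $(q,z)$ with $A^{-1}(z-p(q))\in\phi(p(q))$ and $z-p(q)\in\pi(v(q))$. It is closed, because $p$ and $v$ are continuous and $\phi$ and $\pi$ have closed graphs.

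By Theorem 2.2 there is $q^*\in\Gamma(q^*)$. With $x^*=p(q^*)$ and $v^*=v(q^*)$, this reads

$$rv^*\in A\phi(x^*)\cap\pi(v^*). \tag{1}$$

Condition 1 now gives $0^n\in A\phi(x^*)$, and so $0^n\in\phi(x^*)$. □

For comparison, the original proof takes $Q=X+B^n$ and $\psi(q)=A\phi(p(q))\cap\pi(q-p(q))$, and invokes the stationary point theorem to find a vector in $\psi(q^*)\cap N(Q,q^*)$. Condition 1 applies only once this vector is known to be a non-negative multiple of $q^*-p(q^*)$. To show this, the proof identifies the boundary of $Q$ and treats interior and boundary points separately. It then compares $Q$ with an inscribed ball to prove that the normal cone at each boundary point is a ray.

None of these steps occurs above, because the vector in (1) is $q^*-p(q^*)$ itself. Nor has the work moved into the cited result. Theorem 2.2 is an immediate special case of the stationary point theorem that it replaces, as Example 4.4 recalls.

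## 4 Stationary Points and Fixed Points

Condition 1 enters only in the last line of the proof. Without it we obtain the following statement.

**Theorem 4.1** *Assume the hypotheses of Theorem 3.1 except Condition 1, and let $r>0$ satisfy $A\phi(x)\subset rB^n$ for all $x\in X$. Then there are $x^*\in X$ and $v^*\in N(X,x^*)\cap B^n$ such that $rv^*\in A\phi(x^*)\cap\pi(v^*)$.*

Proof: This is (1), which was derived without Condition 1. □

Thus Condition 1 has to be checked at only one point of each ray. It suffices that, for one such $r$ and all $x\in X$ and $v\in N(X,x)\cap B^n$, the relation $rv\in A\phi(x)\cap\pi(v)$ implies $0^n\in\phi(x)$.

In the following examples $A$ is the identity matrix, and the choices of $\pi$ are taken from Herings, Koshevoy, Talman and Yang (2002).

**Example 4.2** Let $\pi(v)=\mathbb{R}^n$ for all $v$. Condition 2 holds because $\phi$ has non-empty values, and Theorem 4.1 gives $rv^*\in\phi(x^*)\cap N(X,x^*)$. So every $\phi$ as in Section 2 has a stationary point. The theorem on which the original proof relies is here a by-product.

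**Example 4.3** Let $\pi(v)=\{y\mid y^\top v\le0\}$, which has a closed graph and convex values. Condition 2 is then Fan's condition: for every $x\in X$ and $v\in N(X,x)$, some $y\in\phi(x)$ satisfies $y^\top v\le0$. Under this condition, (1) gives $r\|v^*\|^2\le0$. Hence $v^*=0^n$ and $x^*$ is a zero point.

The last example shows that any proof of Theorem 3.1 also proves Kakutani's theorem, as the four authors observed. A tool of that strength therefore cannot be avoided.

**Example 4.4** Let $F$ be a correspondence from $X$ to $X$ with a closed graph and non-empty, convex values, and put $\phi(x)=F(x)-x$. If $y\in\phi(x)\cap N(X,x)$, then $x+y\in X$, so $-y^\top y\ge0$ and $y=0^n$. Thus every stationary point of $\phi$ is a fixed point of $F$. The same computation gives Conditions 1 and 2 for $\pi(v)=\mathbb{R}^n$. Theorem 2.2 is therefore a special case both of the stationary point theorem and of Theorem 3.1.
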